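\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\proba{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\M{\mathbb{M}}
\def\E{\mathbb{E}}
\def\cl{\mathcal{C}}
\def\Exc{\mathcal{E}}
\def\one{\mathbf{1}}

\begin{document}

\title{Kernels, Ties and Trees: exact backlog tails in tree networks of constant-rate queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic network calculus estimates the probability that a backlog exceeds a level $R$. Bouillard, Comte, de Panafieu and Mathieu used the kernel method to find its exact asymptotics for one queue and for two unit-rate queues in tandem. We treat stable tree networks of any size in which all packets travel to the root and the servers have arbitrary constant capacities. The sources are independent and i.i.d.\ in time, with generating functions that diverge at their radius of convergence. Every unbounded backlog then has a tail equivalent to $\kappa_RR^{-\alpha}\delta^{-R}$, with $\kappa_R$ positive and periodic. No critical choice of parameters is excluded. In the absence of ties between queues, $\alpha$ is an explicit multiple of $3/2$. In general it is given by persistence exponents of ordered sums of Brownian motions, and it can be irrational with only three queues.
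\end{abstract}

\section{Introduction}

Access networks collect traffic through trees of links, each of which transmits a fixed number of packets per time slot. To size a buffer in such a tree, one needs the probability that its stationary content is at least $R$. Away from the leaves, the input of a buffer has been reshaped by other queues and is no longer i.i.d.

Martingale methods give upper bounds on end-to-end performance in tandems \cite{B22,CM23}. For an individual queue of a tree, Chang \cite{Chang} computed the exponential decay rate by a recursion on effective bandwidths, which leaves the subexponential factor undetermined. When all servers have unit rate, Morrison \cite{Mor} reduced the output of the tree to that of a single queue.

Exact asymptotics are well understood in dimension two. For priority queues \cite{AW}, two-node networks \cite{FM} and walks in the quarter plane \cite{LZ}, the geometric decay may be corrected by a factor such as $R^{-1/2}$ or $R^{-3/2}$. Bouillard, Comte, de Panafieu and Mathieu \cite{BCPM} applied the kernel method to batch arrivals. They obtained equivalents $\kappa\delta^{-R}$ for a single queue (their Theorems 1 and 2) and for the second of two unit-rate queues (their Theorem 5), and singled out networks as the main difficulty.

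In this article we extend these three theorems to trees of any size. We assume that the sources are independent and i.i.d.\ in time, with the same light-tail condition as in \cite{BCPM}, and that the servers upstream of the observed queue $0$ have constant capacities. If the network is stable and the backlog $X_0$ is unbounded, Theorem~\ref{th:main} states that
\[
\proba(X_0\ge R)\sim\kappa_R\,R^{-\alpha}\delta^{-R},
\]
where $\delta$ is Chang's rate and $\kappa_R$ is positive and periodic. The theorem identifies $\alpha$, whereas $\kappa_R$ is obtained only as a limit. To our knowledge, only $\delta$ was known at this level of generality.

During an overflow, each upstream queue is \emph{free}, \emph{saturated} or \emph{critical}. The last case is a tie between the first two, and it is the hard one. It is also natural: it occurs in every tree of depth at least two with one identical source per queue and capacities proportional to the traffic. Critical queues keep reflecting at zero throughout the overflow, so the theory of walks killed outside a cone \cite{DW} does not apply. We replace it by a limit theorem for sums of independent walks read at partially ordered times.

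That limit theorem is proved in \S\ref{sec:sums}. The network is analyzed in \S\ref{sec:tree}, which ends with the main theorem. In \S\ref{sec:cases} we compute the exponent for several families of networks, and in \S\ref{sec:num} we evaluate it on two examples.

\section{Ordered sums of random walks}
\label{sec:sums}

Let $P$ be a finite poset. A \emph{schedule} is an order-preserving map $s:P\to[0,\infty)$, and its \emph{height} is $\max_js_j$. Given paths $w=(w_j)_{j\in P}$ starting from $0$, put
\[
Y_t(w)=\min\Big\{\sum_{j\in P}w_j(s_j): s\text{ is a schedule of height }t\Big\}.
\]
For random walks, schedules take integer values. Throughout, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Brownian motions}

Let $P$ be nonempty and let $B=(B_j)_{j\in P}$ be independent centered Brownian motions with variances $\sigma_j^2>0$. We embed $Y_t(B)$ in a Markov process. A \emph{state} is a real vector $\xi$ indexed by the nonempty up-sets $U$ of $P$, such that $\xi_U\le\xi_{U'}$ when $U\subset U'$. Its sup norm is $|\xi|$. Starting from $\xi$, define
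\[
\xi_U(t)=\min\Big\{\xi_{U'}+\sum_jB_j(s_j)\Big\},\qquad Y_t=\min_U\xi_U(t).
\]
The first minimum is over up-sets $U'\supset U$ and schedules $s\le t$ equal to $t$ on $U$ and to $0$ outside $U'$.

Splitting a schedule into $s\wedge t$ and $(s-t)_+$ shows that $\xi(t)$ is a Markov process. It obeys Brownian scaling. It is nondecreasing and Lipschitz in $B$, and nondecreasing and $1$-Lipschitz in $\xi$. If $\xi=a\one$ is constant, then $Y_t=a+Y_t(B)$.

For any initial state and any $t\le t'$,
\begin{equation}\label{eq:anti}
\proba\Big(\big|\min_{[t,t']}Y\big|\le\varepsilon\sqrt t\ \Big|\ B(s),\,s\le t/2\Big)\le C\varepsilon .
\end{equation}
Indeed, consider the function that vanishes until $t/2$, rises linearly to $\sqrt t$ at time $t$, and is constant afterwards. Adding $\theta>0$ times this function to every $B_j$ raises the minimum by at least $\theta\sqrt t$. The component of $B$ in this direction is Gaussian, with a variance that does not depend on $t$. Conditioning on the rest of $B$ gives \eqref{eq:anti}.

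Let $E$ be the set of states with positive coordinates, and let $\zeta=\inf\{t:Y_t\le0\}$.

\begin{lemma}\label{lem:bm}
There are an exponent $p=p(P)$, a function $f:E\to(0,\infty)$ and a probability law $\Xi$ on continuous paths $w:[0,1]\to\mathbb R^P$ such that, for all $\xi\in E$,
\[
t^{p/2}\,\proba_\xi\big(\zeta>t,\ B(t\,\cdot)/\sqrt t\in\cdot\,\big)\longrightarrow f(\xi)\,\Xi\qquad\text{weakly as }t\to\infty.
\]
Moreover $\proba_\xi(\zeta>t)\le C|\xi|^pt^{-p/2}$ for all $\xi\in E$ and $t>0$, and $Y_1(w)>0$ for $\Xi$-almost every $w$.
\end{lemma}

\begin{proof}
Write $q_t(\xi)=\proba_\xi(\zeta>t)$.

\emph{Tightness.} The event $\{Y_t(B)\ge\sqrt t\}$ holds when all the $B_j(s)$ stay close to $2s/\sqrt t$. Its probability is therefore positive, and it does not depend on $t$. This event and $\{\zeta>t\}$ are increasing in $B$, so they are positively correlated by Harris' inequality. On their intersection $\xi(t)\ge\sqrt t\,\one$. The Markov property and scaling give $q_{2t}(\xi)\ge c\,q_t(\xi)$ for all $\xi\in E$ and $t>0$. With the independence of increments and \eqref{eq:anti}, this yields, for $i\ge0$ and $x\ge1$,
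\begin{align}
\proba_\xi\Big(\operatorname*{osc}_{[2^{-i-1}t,\,2^{-i}t]}B>x2^{-i/4}\sqrt t\ \Big|\ \zeta>t\Big)&\le C^{i+1}e^{-cx^22^{i/2}},\label{eq:osc}\\
\proba_\xi\big(Y_t\le\varepsilon\sqrt t\mid\zeta>t\big)&\le C\varepsilon.\label{eq:sep}
\end{align}
Hence the laws of $\xi(t)/\sqrt t$ given $\zeta>t$, for $\xi\in E$ and $t\ge|\xi|^2$, form a tight family in $E$ with bounded moments of every order.

\emph{A harmonic function.} For $\theta\ge1$, let $\omega(\theta)$ be the supremum over $\xi$ and $t$ of
\[
q_t(\theta\xi)/q_t(\xi)=q_{t/\theta^2}(\xi)/q_t(\xi).
\]
The doubling inequality gives $\omega(\theta)\le C\theta^C$. If $t<\zeta\le\theta^2t$, then either $Y_t\le\varepsilon\sqrt t$ or $B$ oscillates by $c\varepsilon\sqrt t$ on $[t,\theta^2t]$. By \eqref{eq:sep}, $\omega(\theta)\to1$ as $\theta\downarrow1$.

The nondecreasing positive functions $f$ on $E$ with $f(\one)=1$ and $f(\theta\xi)\le\omega(\theta)f(\xi)$ thus form a convex set, compact for locally uniform convergence. They share a polynomial bound. Let $\mathcal H$ be the closed convex subset of those that satisfy $f(\xi)=\E_\xi[f(\xi(t));\zeta>t]$ for all $\xi,t$. Since $q_{T+t}/q_T\to1$ as $T\to\infty$, the set $\mathcal H$ contains the limit points of $q_T/q_T(\one)$, so it is nonempty.

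The map $f\mapsto f(\theta\,\cdot)/f(\theta\one)$ sends $\mathcal H$ continuously into itself, and has a fixed point by the Schauder--Tychonoff theorem. The sets of fixed points for $\theta=2^{2^{-i}}$ are nested and compact. A function $f$ in their intersection is homogeneous of some degree $p\ge0$.

\emph{Loss of memory.} We use the lower-bound technique for equicontinuous semigroups (compare \cite{LS}). Let $\proba^f_\xi$ have density $1_{\{\zeta>t\}}f(\xi(t))/f(\xi)$ up to time $t$. By homogeneity,
\[
\Pi_s\psi(\xi)=\E^f_\xi\,\psi\big(e^{-s}\xi(e^{2s}-1)\big)
\]
defines a Markov semigroup on $E$. If $\xi\le\xi'$, then $f(\xi)\proba^f_\xi\le f(\xi')\proba^f_{\xi'}$ as measures on $B$. So for bounded Lipschitz $\psi$,
\[
|\Pi_s\psi(\xi)-\Pi_s\psi(\xi')|\le\operatorname{Lip}(\psi)|\xi-\xi'|+2\|\psi\|_\infty\big(1-f(\xi)/f(\xi')\big).
\]
Comparing any two states with their maximum shows that the functions $\Pi_s\psi$ are equicontinuous. The law of $\xi(t)/\sqrt t$ under $\proba^f_\xi$ is its conditional law reweighted by $f$. By the first step these laws are tight, and the normalizing constants are bounded above and below. The Krylov--Bogolyubov argument gives an invariant law $\pi$ on $E$.

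Let $\xi^*_U=|U|$, which is the state reached at time $1$ from $0$ when $B_j(s)=s$. Fix a small $\eta>0$ and let $\eta t\ge|\xi|^2$. With probability at least $q_t(\xi)/2$, the process is alive at time $\eta t$ and $\xi(\eta t)/\sqrt{\eta t}$ lies in a fixed compact subset of $E$. Suppose that the later increments of all the $B_j$ follow the line of slope $1/\sqrt t$ within $c\sqrt{\eta t}$ until time $t$. Then the process survives and $\xi(t)/\sqrt t=\xi^*+O(\sqrt\eta)$. So for large $s$, the law $\Pi_s(\xi,\cdot)$ gives mass at least $c_\varepsilon>0$ to the $\varepsilon$-ball around $\xi^*$, where $c_\varepsilon$ does not depend on $\xi$.

Let $D=\sup_{\xi,\xi'}\limsup_s|\Pi_s\psi(\xi)-\Pi_s\psi(\xi')|$, and let $o_\varepsilon$ bound the oscillation of all the $\Pi_s\psi$ on that ball. Running two independent copies and using Fatou's lemma gives $D\le c_\varepsilon^2o_\varepsilon+(1-c_\varepsilon^2)D$. Hence $D=0$, and $\Pi_s\psi(\xi)\to\pi(\psi)$.

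\emph{Conclusion.} For continuous $\chi$ with compact support in $E$, we have shown that
\[
t^{p/2}\,\E_\xi\big[\chi(\xi(t)/\sqrt t);\zeta>t\big]\to f(\xi)\,\pi(\chi/f).
\]
Tightness of the conditional laws gives $\pi(1/f)<\infty$ and extends this to bounded continuous $\chi$. We absorb $\pi(1/f)$ into $f$. The uniform bound follows from $q_t(\xi)\le q_{t/|\xi|^2}(\one)$.

Now apply this convergence at time $\eta t$. The survival event is monotone in the state and has a continuous probability. So by the Markov property, the rescaled increments of $B$ on $[\eta t,t]$ converge in conditional law, to a limit that does not depend on $\xi$. By \eqref{eq:osc}, the rescaled path on $[0,\eta t]$ is uniformly small in probability as $\eta\to0$. This gives $\Xi$, and \eqref{eq:sep} gives $Y_1>0$.
\end{proof}

Thus $p(P)$, which also depends on the variances, is characterized by
\begin{equation}\label{eq:p}
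\proba\Big(\sum_jB_j(s_j)>-1\text{ for all schedules }s\le t\Big)\asymp t^{-p(P)/2}.
\end{equation}
Comparison with constant schedules and with unordered times gives $1\le p(P)\le|P|$. By independence, $p$ is additive over the connected components of $P$. We set $p(\emptyset)=0$.

\subsection{Random walks}
\label{sec:rw}

Let $W=(W_j)_{j\in P}$ be independent integer random walks whose steps have means $d_j$ and some finite exponential moment. The \emph{drift} of a schedule is $\sum_jd_js_j$, and a schedule with zero drift is \emph{flat}. We assume the following.
\begin{itemize}
\item Every schedule has nonnegative drift.
\item There is a poset $\bar P$ of disjoint subsets of $P$, called \emph{blocks}, such that the flat schedules are exactly the schedules of $\bar P$, extended by $0$ outside the blocks.
\item For each block $\beta$, the walk $\bar W_\beta=\sum_{j\in\beta}W_j$ is centered and has positive variance.
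\end{itemize}
Let $p$ and $\Xi$ be given by Lemma~\ref{lem:bm} for $\bar P$ with these variances ($\Xi$ is trivial if $\bar P=\emptyset$). For $a\ge0$, let $\zeta_a=\inf\{t:Y_t(W)<-a\}$. As in \cite{DW}, we transfer the Brownian result by strong approximation.

\begin{lemma}\label{lem:rw}
\begin{enumerate}
\item[(i)] $\proba(\zeta_a>N)\le C(1+a)^CN^{-p/2}$.
\item[(ii)] For fixed $a$ and $h$, consider the joint law of the first $h$ steps and of $\bar W(N\,\cdot)/\sqrt N$, restricted to $\{\zeta_a>N\}$ and multiplied by $N^{p/2}$. It converges weakly to the product of a finite measure and $\Xi$. The limit is nonzero if $a$ is large.
\item[(iii)] For fixed $a$ and $b$,
$\displaystyle\lim_{h\to\infty}\limsup_{N\to\infty}N^{p/2}\,\proba\Big(\zeta_a>N,\ \min_{h\le t\le N}Y_t(W)\le b\Big)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A schedule $s$ of height $t$ is the sum of the indicators of $t$ nested nonempty up-sets. If $\bar P=\emptyset$, each of them has drift at least $c$, so $Y_t(W)\to\infty$ almost surely and the lemma follows. Otherwise, suppose that $l$ of these up-sets are not flat, and replace each of them by the union of all blocks. This gives a flat schedule $\bar s$ of the same height, with $|s-\bar s|\le l$, while $s$ has drift at least $cl$.

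By \cite{KMT}, $m$ steps of a centered walk with an exponential moment can be coupled with a Brownian motion so that the maximal error exceeds $C\log m+x$ with probability at most $Ce^{-cx}$. We couple $\bar W$ with $B$ in this way, independently on the intervals between successive powers of $2$. Let $\gamma=1/(8p+4)$ and fix a small $\varepsilon>0$. A power of two $m$ is \emph{regular} if, up to time $2m$,
\begin{itemize}
\item $|\bar W-B|$ and the oscillations of $B$ on unit intervals are at most $m^\gamma$, and $|B|\le m^{1/2+\gamma}$;
\item $|W_j(t)-W_j(t')-d_j(t-t')|\le\varepsilon|t-t'|+m^\gamma$ for all $j,t,t'$.
\end{itemize}
By the coupling and Chernoff's bound, $m$ is irregular with a probability that decays faster than any power of $m$. If $m$ is regular, comparing $s$ with $\bar s$ and rounding times gives a constant $K\ge1$ such that
\[
|Y_t(W)-Y_{t'}(B)|\le Km^\gamma\qquad(t,t'\le2m,\ |t-t'|\le1).
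\]

Call $m\le N$ \emph{bad} if it is irregular or if $\min_{[m,\,2m\wedge N]}Y(B)\le2Km^\gamma$. Let $h\ge2$ be a power of two. Let $\Theta$ be the event that $Y(B)\ge-3Km^\gamma$ on $[0,2m\wedge N]$ for every regular $m\in[h,N]$. We claim that
\begin{equation}\label{eq:bad}
\proba(\Theta,\text{ some }m\in[h,N]\text{ is bad})\le Ch^{-1/4}N^{-p/2}.
\end{equation}
Let $m$ be the largest bad value. Then $Y(B)>0$ on $[2m,N]$. By Lemma~\ref{lem:bm}, given the past at time $2m$, this has probability at most $C(\sqrt m+\sup_{[0,2m]}|B|)^pN^{-p/2}$. If $m$ is irregular, the Cauchy--Schwarz inequality bounds its contribution by $Cm^{-1}N^{-p/2}$. If $m$ is regular, then $Y(B)\ge-3Km^\gamma$ on $[0,m/2]$, and the minimum of $Y(B)$ on $[m,2m\wedge N]$ is within $3Km^\gamma$ of $0$. By Lemma~\ref{lem:bm} and \eqref{eq:anti}, the contribution is at most
\[
Cm^{(\gamma-1/2)p}\cdot m^{\gamma-1/2}\cdot m^{(\gamma+1/2)p}N^{-p/2}=Cm^{-1/4}N^{-p/2}.
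\]
Summing over $m$ proves \eqref{eq:bad}.

Suppose that $a\le2Kh^\gamma$. The events $\{\zeta_a>N\}$ and $\Theta'=\{\zeta_a>h,\ Y(B)>0\text{ on }[h,N]\}$ are both contained in $\Theta$. If no $m\in[h,N]$ is bad, they coincide and $Y(W)\ge Kh^\gamma$ on $[h,N]$. This proves (iii). Since $\proba(\Theta')\le Ch^{p/2}N^{-p/2}$, taking $h$ of order $(1+a)^{1/\gamma}$ proves (i).

Conditioning at time $h$, Lemma~\ref{lem:bm} and dominated convergence give the convergence in (ii) with $\Theta'$ in place of $\{\zeta_a>N\}$. By \eqref{eq:bad}, the two normalized measures differ by $O(h^{-1/4})$ in total variation. As $h$ can be taken arbitrarily large, the convergence in (ii) follows.

Finally, the event that $Y(B)>-1$ on $[0,N]$ lies in $\Theta$ and has probability at least $cN^{-p/2}$. If no $m\in[h,N]$ is bad, it implies $\zeta_a>N$ for $a=2Kh^\gamma$. For large $h$, \eqref{eq:bad} shows that the limit is nonzero.
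\end{proof}

\subsection{Bridges}
\label{sec:bridges}

Let $(Z^0,\bar W)$ be an integer random walk with an exponential moment. Assume that $Z^0$ has mean step $\mu>0$, and that the coordinates of $\bar W$ are independent and centered with positive variances. Let $Z\in\mathbb Z^k$ list the sums of $\bar W$ over $k\ge0$ disjoint nonempty groups of coordinates. Let $\varphi_s$ be the density at time $s$ of the Brownian limit of $Z$.

The steps of $(Z^0,Z)$ satisfy no homogeneous linear relation, so they generate a subgroup $\Lambda$ of finite index $\iota$ in $\mathbb Z^{k+1}$. Let $\M$ be the measure on finite paths obtained by summing, over all lengths $t\ge0$, the law of the first $t$ steps.

\begin{lemma}\label{lem:green}
We have $G(r,z):=\M(Z^0_t=r,Z_t=z)\le C(1+|r|)^{-k/2}$. Suppose that $(r_N,z_N)\in\Lambda$, $r_N/N\to\mu$ and $z_N/\sqrt N\to z$. Then $N^{k/2}G(r_N,z_N)\to\iota\varphi_1(z)/\mu$. Under $\M$ conditioned on this endpoint, $t/N\to1$ and $\bar W(t\,\cdot)/\sqrt N$ converges in law to $B$ conditioned to have group sums $z$ at time $1$.
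\end{lemma}

\begin{proof}
This is a form of the multidimensional renewal theorem. Make the walk stay put with probability $1/2$. This doubles $G$ and makes $(Z^0,Z)$ nondegenerate and aperiodic on $\Lambda$. Put $e_t=|r-\mu t/2|$. One half of the path carries half of this deviation. Markov's inequality for that half and the local limit theorem for the other show that the $t$-th term of $2G$, for $t\ge1$, is at most
\[
Ct^{-(k+1)/2}(1+e_t/\sqrt t)^{-k-3}\le C(1+|r|)^{-k/2}\,t^{-1/2}(1+e_t/\sqrt t)^{-3}.
\]
Summing over $t$ gives the bound. It also shows that the terms with $e_t>x\sqrt N$ are negligible as $x\to\infty$. By the local limit theorem, the other terms form a Riemann sum with the stated limit.

Chernoff's bound gives $t/N\to1$. For $\theta<1$, the first $\theta N$ steps receive the weight $N^{k/2}G(r_N-Z^0_{\theta N},z_N-Z_{\theta N})$. Outside an event of exponentially small probability this weight is bounded, and its limit is $(\iota/\mu)\varphi_{1-\theta}$ evaluated at the remaining displacement. Donsker's theorem gives the convergence on $[0,\theta]$. Reversing the order of the steps gives tightness near time $1$.
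\end{proof}

\section{The tree network}
\label{sec:tree}

\subsection{Queueing model}
\label{sec:model}

The queues $0,\dots,n$ form a tree rooted at $0$. Queue $i\ne0$ serves up to $c_i$ packets per slot and sends them to its parent $i^+$. We write $j\to i$ if $j^+=i$, and we order the tree by $j\prec j^+$. Let $V_i$ consist of $i$ and all the queues upstream of it.

In slot $t$, queue $i$ receives $A_{i,t}$ external packets, and the root can serve $S_t$ packets, where $S_t$ is bounded. All these variables are independent, with generating functions $A_i$ and $S$ that do not depend on $t$. As in \cite{BCPM}, each nonconstant $A_i$ tends to $+\infty$ at its (possibly infinite) radius of convergence. The dynamics are
\[
D_{i,t}=\min(X_{i,t-1},c_i),\qquad X_{i,t}=X_{i,t-1}-D_{i,t}+A_{i,t}+\sum_{j\to i}D_{j,t},
\]
with $S_t$ in place of $c_0$. We assume stability: $\lambda_i=\sum_{j\in V_i}A_j'(1)$ is less than $c_i$ for $i\neq0$, and $\lambda_0<S'(1)$. Loynes' construction \cite{Loy}, applied from the leaves to the root, gives an ergodic stationary regime, which is the limit of the initially empty network. We study the stationary backlog $X_0$. Any other queue is the root of its own subtree.

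The peak input of queue $i$ is $M_i=\deg A_i+\sum_{j\to i}c_j$, possibly infinite. If $i\ne0$ and $M_i\le c_i$, then queue $i$ only delays its input by one slot. Deleting it and attaching its inputs to $i^+$ does not change the law of $X_0$. We may therefore assume that $M_i>c_i$ for all $i\ne0$. We also assume that $X_0$ is unbounded, which forces $M_0$ to exceed the least possible value of $S_t$.

It is convenient to remove the delays upstream of the root. For a queue $i$ at depth $e\ge1$, rename $A_{i,t-e}$, $D_{i,t-e+1}$ and $X_{i,t-e}-D_{i,t-e+1}$ as $A_{i,t}$, $D_{i,t}$ and $X_{i,t}$. The root and the joint law of the arrivals are unaffected, and now
\[
X_{i,t}=\Big(X_{i,t-1}+A_{i,t}+\sum_{j\to i}D_{j,t}-c_i\Big)_+\qquad(i\ne0).
\]
Write $\mathbf X_t=(X_{i,t})_{i\ne0}$ and $x=\mathbf X_0$. In this section $|\cdot|$ is the $\ell^1$ norm.

Let $W_i$ be the random walk with steps $\Delta_{i,t}=A_{i,t}+\sum_{j\to i}c_j-c_i$, again with $S_t$ in place of $c_0$. For $i\ne0$, let $L_i(t)$ be the capacity left unused by queue $i$ in slots $1,\dots,t$. Let $J(t)$ be the input of the root in these slots minus $S_1+\dots+S_t$. Then
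\begin{equation}\label{eq:balance}
X_{i,t}=x_i+W_i(t)+L_i(t)-\sum_{j\to i}L_j(t)\quad(i\ne0),\qquad J(t)=W_0(t)-\sum_{j\to0}L_j(t).
\end{equation}
Lindley's formula reads $L_i(t)=\max_{0\le s\le t}\big(\sum_{j\to i}L_j(s)-W_i(s)-x_i1_{\{s>0\}}\big)$. Iterating it and summing \eqref{eq:balance} over $V_i$, we get for $i\ne0$
\begin{equation}\label{eq:var}
\sum_{j\in V_i}X_{j,t}=\max_s\sum_{j\in V_i}\big(W_j(t)-W_j(s_j)+x_j1_{\{s_j=0\}}\big),
\end{equation}
where $s$ ranges over the schedules $s\le t$ on $V_i$.

\subsection{Kernel}
\label{sec:kernel}

The kernel equation of the network is $\E\prod_iu_i^{\Delta_i}=1$. The relevant solution is given by the effective bandwidth recursion of \cite{Chang}. Starting from the leaves, define for $v\ge1$
\[
F_i(v)=A_i(v)\prod_{j\to i}F_j(v\wedge\tau_j)\Big(\frac v{v\wedge\tau_j}\Big)^{c_j},\qquad
g_i(v)=\frac{vF_i'(v)}{F_i(v)}=\frac{vA_i'(v)}{A_i(v)}+\sum_{j\to i}g_j(v\wedge\tau_j),
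\]
where $\tau_j$ solves $g_j(\tau_j)=c_j$. By induction, $g_i$ is continuous, $g_i(1)=\lambda_i$, and $g_i$ increases strictly as long as it is below its limit $M_i$. So for $i\ne0$, the threshold $\tau_i>1$ exists and is unique.

The function $\log(F_0(v)S(1/v))$ is convex in $\log v$. It vanishes with negative slope at $v=1$ and tends to $+\infty$. Let $\delta>1$ be its other zero:
\begin{equation}\label{eq:delta}
F_0(\delta)S(1/\delta)=1 .
\end{equation}
Let $\mu>0$ be its slope there, with respect to $\log v$. Set $u_0=\delta$ and $u_i=\tau_i\wedge u_{i^+}$. A queue $i\ne0$ is
\[
\text{\emph{saturated} if }\tau_i<u_{i^+},\qquad\text{\emph{critical} if }\tau_i=u_{i^+},\qquad\text{\emph{free} if }\tau_i>u_{i^+}.
\]
Unfolding the recursion, and using $g_i<c_i$ on $[1,u_i)$, gives
\begin{equation}\label{eq:kernel}
\E\prod_{j=0}^nu_j^{\Delta_j}=1,\qquad\E\prod_{j\in V_i}u_j^{\Delta_j}=F_i(u_i)u_i^{-c_i}<1\quad(i\ne0).
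\end{equation}
Let $\Q$ be the law with density $\prod_ju_j^{\Delta_j}$ in each slot. Under $\Q$ the walks $W_j$ are still independent and have exponential moments. Let $d_j$ be their mean steps.

Cutting the edge from each saturated queue to its parent splits the tree into \emph{clusters} $\cl_0\ni0,\cl_1,\dots,\cl_k$, where $k$ is the number of saturated queues. The vector $u$ is constant on each cluster. By induction, the sum of $d_j$ over the queues of $V_i$ in the cluster of $i$ equals $g_i(u_i)-c_i$ for $i\ne0$, and equals $\mu$ for $i=0$. For $i\ne0$, it is negative if $i$ is free and zero otherwise.

Now cut the edge from each critical queue to its parent as well. The pieces that do not contain the root are the \emph{blocks}. Each block walk $\bar W_\beta=\sum_{j\in\beta}W_j$ is centered under $\Q$. Its variance is positive, because the supremum of its steps is $\sum_{j\in\beta}(M_j-c_j)>0$. Let $P_l$ be the poset of the blocks in $\cl_l$, ordered towards the root and equipped with these variances. Let $P_l^*$ be the opposite poset. We define
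\begin{equation}\label{eq:alpha}
\alpha=\frac{p(P_0^*)}2+\sum_{l=1}^k\frac{1+p(P_l)+p(P_l^*)}2 .
\end{equation}
Put $Z^l=\sum_{j\in\cl_l}W_j$ and $Z=(Z^1,\dots,Z^k)$. Under $\Q$ we are in the setting of \S\ref{sec:bridges}. We keep its notation $\Lambda$ and $\M$, the paths now being those of $W$.

\subsection{Change of measure}

We first express the tail through the last time the root is idle, following Bene\v s \cite{Benes}. In the stationary regime, let $I_t=(S_t-X_{0,t-1})_+$. Consider $X_{0,-t}$ plus the input minus the capacity of the root in slots $-t+1,\dots,0$. This quantity equals $X_{0,0}$ for $t=0$ and decreases by $I_{-t}$ from $t$ to $t+1$. It tends to $-\infty$ because $\E I_0=S'(1)-\lambda_0>0$. So it falls below $R$ exactly once if $X_{0,0}\ge R$, and starts below $R$ otherwise. Hence
\begin{equation}\label{eq:benes}
\proba(X_0\ge R)=\sum_{x,m}\nu(x,m)\sum_{t\ge0}\proba_x\big(J(t)=R-m\big),
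\end{equation}
where $\nu(x,m)=\proba(\mathbf X_0=x,\ X_{0,0}-I_0<m\le X_{0,0})$. We write $u^x=\prod_{i\ne0}u_i^{x_i}$.

\begin{lemma}\label{lem:moment}
For some $\varepsilon>0$, $\sum_{x,m}\nu(x,m)\,\delta^mu^xe^{\varepsilon(|x|+|m|)}<\infty$.
\end{lemma}

\begin{proof}
Let $v=e^\varepsilon u$, and $f_i(x)=\prod_{j\in V_i}v_j^{x_j}$ for $i\ne0$. If queue $i$ has unused capacity in slot $t$, then $X_{i,t}=0$. Otherwise we apply \eqref{eq:balance} and $v_j\le v_{j^+}$. In both cases
\[
f_i(\mathbf X_t)\le f_i(\mathbf X_{t-1})\prod_{j\in V_i}v_j^{\Delta_{j,t}}+\prod_{j\to i}f_j(\mathbf X_t).
\]
For small $\varepsilon$, the first product has mean less than $1$ by \eqref{eq:kernel}. In the initially empty network, the factors of the second product are independent. By induction from the leaves, $\E f_i(\mathbf X_t)$ is bounded in $t$. Fatou's lemma gives $\E v^{\mathbf X_0}<\infty$ in the stationary regime. Finally, on the event defining $\nu$ we have $|m|\le A_{0,0}+C$, and $A_{0,0}$ is independent of $\mathbf X_0$ with $A_0(v_0)<\infty$.
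\end{proof}

By \eqref{eq:balance}, the density of $\proba$ with respect to $\Q$ over $t$ slots is
\[
\prod_ju_j^{-W_j(t)}=\delta^{-J(t)}\,u^{x-\mathbf X_t}\prod_{i\text{ saturated}}(u_i/u_{i^+})^{L_i(t)}.
\]
Fix $x$ and $\mathbf X_t=y$, and sum \eqref{eq:balance} over each cluster. This gives an invertible triangular relation between $(Z^0_t,Z_t)$ and the vector formed by $J(t)$ and the $L_i(t)$ of the saturated queues. Therefore
\begin{equation}\label{eq:sum}
\delta^R\,\proba(X_0\ge R)=\sum_{x,m,y,\ell}\nu(x,m)\,\delta^mu^{x-y}\prod_{i\text{ saturated}}\Big(\frac{u_i}{u_{i^+}}\Big)^{\ell_i}\ \Gamma(x,y,z,r).
\end{equation}
Here $y$ and $\ell$ are nonnegative integer vectors, $z$ and $r-R$ are linear functions of $(x,m,y,\ell)$, and
\[
\Gamma(x,y,z,r)=\sum_{t\ge0}\Q_x\big(\mathbf X_t=y,\ Z_t=z,\ Z^0_t=r\big).
\]
By Lemma~\ref{lem:moment}, the weights in \eqref{eq:sum} are summable against any polynomial in $(x,m,y,\ell)$.

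\subsection{Asymptotic performance}

It remains to show that $r^\alpha\Gamma$ is polynomially bounded and converges. We first analyze a larger event, which is defined by the walks alone.

\paragraph{Excursions.}
For a path of length $t$, consider the schedules $s\le t$ on a cluster $\cl_l$, with the convention $s_0=t$ when $l=0$. The \emph{cost} of $s$ is
\[
H_l(s)=\sum_{j\in\cl_l}\big(W_j(s_j)-W_j(t)\big).
\]
Summation by parts gives
\begin{equation}\label{eq:drift}
\E_\Q H_l(s)=\sum_{j\in\cl_l\text{ free}}\big(c_j-g_j(u_j)\big)(s_{j^+}-s_j),
\end{equation}
with positive coefficients. We call $s$ flat if this sum vanishes.

For $a\ge|z|$, let $\Exc(a,z,r)$ be the set of paths such that $Z_t=z$, $Z^0_t=r$, and $H_l(s)\ge-a$ for all $l$ and $s$. A path is \emph{$(b,h)$-localized} if $t>2h$ and if, on every cluster, each schedule of cost at most $b$ has all its times in $[0,h]$ or all its times in $[t-h,t]$.

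\begin{lemma}\label{lem:exc}
We have $\M(\Exc(a,z,r))\le C(1+a)^C(1+|r|)^{-\alpha}$. For fixed $a$ and $z$, let $r\to\infty$ with $(r,z)\in\Lambda$. Then:
\begin{enumerate}
\item[(i)] $r^\alpha\M(\Exc\cap\mathcal A)$ converges for every condition $\mathcal A$ on the first $h$ and the last $h$ steps;
\item[(ii)] for every $b$, $\lim_{h\to\infty}\limsup_r r^\alpha\M(\Exc,\text{ not }(b,h)\text{-localized})=0$;
\item[(iii)] $\lim_r r^\alpha\M(\Exc(a,0,r))>0$ if $a$ is large.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Three pieces.} The quantity $\M(Z^0_t=r)$ is bounded, and it is exponentially small as $r\to-\infty$. So we may take $r$ large. Let $N=\lfloor r/(3\mu)\rfloor$. As in the local limit theorems of \cite{DW}, we cut a path into its first $N$ steps, its last $N$ steps and a middle piece. By Chernoff's bound, after discarding a mass smaller than any power of $N$, we may assume that
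\begin{itemize}
\item $t=3N+O(N^{2/3})$, and $Z^0$ increases by $\mu N+O(N^{2/3})$ on each end piece;
\item $|W_j(s)-W_j(s')-d_j(s-s')|\le\varepsilon|s-s'|+N^{1/4}$ for all $j$ and all $s,s'\le t$, with a small fixed $\varepsilon$.
\end{itemize}

A schedule is \emph{early} if $\max s\le N$, \emph{late} if $\min s\ge t-N$, and \emph{long} otherwise. Early schedules exist only for $l\ge1$. Their constraints form the event $\{\zeta_{a-z_l}>N\}$ of \S\ref{sec:rw} for the poset $\cl_l$. The constraints on late schedules form the event $\{\zeta_a>N\}$ for the walks $W_j(t-\cdot)-W_j(t)$ and the opposite poset of $\cl_l\setminus\{0\}$. By \eqref{eq:drift}, the assumptions of \S\ref{sec:rw} hold, with block posets $P_l$ and $P^*_l$ respectively.

Under $\M$, the two end pieces are independent walks of length $N$, the middle piece is again distributed according to $\M$, and different clusters are independent within each end piece. Lemma~\ref{lem:rw}(i) for the ends and Lemma~\ref{lem:green} for the middle give the uniform bound, with the exponent \eqref{eq:alpha}.

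\emph{Scaling limit.} Restrict $N^\alpha\M$ by all the conditions of $\Exc$ except those on long schedules. The displacement required of the middle piece lies in $\Lambda$, since $(r,z)$ does. By Lemma~\ref{lem:rw}(ii), Lemma~\ref{lem:green} and bounded convergence, the first $h$ steps, the last $h$ steps and the rescaled path of $\bar W$ converge jointly. (On the first piece, the root cluster is unconstrained and Donsker's theorem applies.)

The limit path $w$ is defined on $[0,3]$. Its constrained end pieces have the laws $\Xi$ of Lemma~\ref{lem:bm}, jointly reweighted by a positive Gaussian density. Given the end pieces, the middle piece is Brownian, conditioned so that the sum of $w$ over each $P_l$, $l\ge1$, vanishes at time $3$.

On a given cluster, let $H^*$ be the least cost for $w$ of a flat schedule with $\max s\ge1$ and $\min s\le2$. Set $H^*=+\infty$ if there is none. We check that the least cost of a long schedule, divided by $\sqrt N$, converges to $H^*$ along with the path. Given $s$, let $\bar s_j$ be the value of $s$ at the first queue that is not free on the route from $j$ to the root, $j$ included. Then $\bar s$ is flat. By \eqref{eq:drift} and the second assumption above,
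\[
H_l(s)\ge H_l(\bar s)+c|s-\bar s|-CN^{1/4}.
\]
Flat schedules have cost $O(\sqrt N)$, so only schedules within $O(\sqrt N)$ of a flat one can have a cost of that order. The claimed convergence follows from the continuity of $w$.

\emph{Almost surely $H^*\ne0$.} Condition on the end pieces. The cost is then a continuous Gaussian process indexed by flat schedules. Its variance vanishes only if $\max s\le1$ or $\min s\ge2$. Among the schedules defining $H^*$, this means $\max s=1$ or $\min s=2$. The cost is then at least $Y_1$ of the corresponding end piece, which is positive by Lemma~\ref{lem:bm}.

For the other schedules we use the argument of Ylvisaker \cite{Yl}. Each such $s$ has a compact neighborhood on which all costs are positively correlated with the cost of $s$. Given the independent Gaussian remainder, the minimum over this neighborhood is strictly increasing in the cost of $s$, so it has no atom. Countably many such neighborhoods suffice, and hence $H^*\ne0$ almost surely.

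In the limit, the conditions on long schedules therefore become the continuity set on which $H^*>0$ for every cluster. This proves (i). It also shows that the paths whose least long cost lies in $[-a,b]$ have mass $o(r^{-\alpha})$. Any other failure of localization comes from an early or late schedule that reaches further than $h$ from its end of the path. Lemma~\ref{lem:rw}(iii) for that piece, with the uniform bounds for the others, proves (ii).

\emph{Positivity.} For $z=0$ and large $a$, the limit measure above is nonzero by Lemma~\ref{lem:rw}(ii). Fix the end pieces. Since $H^*$ is continuous in $w$, it suffices to find one admissible middle piece for which $H^*>0$ on each cluster. Take it linear. Give slope $-K$ to every block headed by a critical queue, and give the remaining blocks the slopes forced by the conditioning.

Let $l\ge1$. The sum $w^l$ of $w$ over $P_l$ is positive at times $1$ and $2$, hence on $[1,2]$, and its slope $v$ does not depend on $K$. The cost of $s$ accumulates, at each time $\theta$, the increments of the blocks with $s_\beta>\theta$. On $(\min s,\max s)\cap(1,2)$ it therefore grows at rate at least $v+K$. Fix a small $\eta>0$. If this interval has length at least $\eta$, the cost is at least $K\eta-C$. Otherwise, one of the following holds:
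\begin{itemize}
\item $\min s<1$, and the cost is at least $Y_1-|v|\eta$, with $Y_1$ taken on the first piece;
\item $\max s>2$, and reading the cost backwards from time $3$ shows that it is at least $Y_1$ of the last piece;
\item all times lie in $[1,2]$, and the cost is at least $w^l(\max s)$.
\end{itemize}
For $l=0$, the backward reading bounds the cost below by $Y_1$ of the last piece if $\min s\ge1$, and by $K-C$ otherwise. Choosing $\eta$ small and then $K$ large gives $H^*>0$, which proves (iii).
\end{proof}

\paragraph{Back to the queues.}
Suppose that $\mathbf X_t=y$, $Z_t=z$ and $Z^0_t=r$. Extend a schedule on $\cl_l$ by $0$ on the clusters upstream of $\cl_l$ and by $t$ on the others. Formula \eqref{eq:var}, summed over the children of the root, shows that its cost is at least $-a$, where $a=|y|+|z|$. So the path belongs to $\Exc(a,z,r)$, and
\begin{equation}\label{eq:dom}
\Gamma(x,y,z,r)\le C(1+|y|+|z|)^C(1+|r|)^{-\alpha}.
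\end{equation}

Conversely, take any path of $\Exc(a,z,r)$ and a maximizer $s$ in \eqref{eq:var}, extended by $t$ outside $V_i$. The maximum is nonnegative, so $\sum_lH_l(s)\le|x|$. Hence $H_l(s)\le b:=|x|+ka$ for every $l$. If the path is $(b,h)$-localized, we may thus restrict \eqref{eq:var} to the schedules that place each cluster entirely in $[0,h]$ or entirely in $[t-h,t]$. The restricted maxima depend only on $x$, $z$ and the first and last $h$ steps, and they determine $\mathbf X_t$.

On localized paths, $\{\mathbf X_t=y\}$ is therefore a condition $\mathcal A$ as in Lemma~\ref{lem:exc}(i). Letting $h\to\infty$ and using Lemma~\ref{lem:exc}(ii), we see that $r^\alpha\Gamma(x,y,z,r)$ converges as $r\to\infty$ with $(r,z)\in\Lambda$. For $(r,z)\notin\Lambda$ it is zero.

\paragraph{Performance.}
Choose $d\ge1$ with $(d,0)\in\Lambda$. By \eqref{eq:dom} and $1+R\le(1+|r|)(1+|r-R|)$, dominated convergence applies to \eqref{eq:sum}. So $R^\alpha\delta^R\proba(X_0\ge R)$ has a finite limit along each residue class modulo $d$.

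To see that these limits are positive, fix $(x,m)$ with $\nu(x,m)>0$, fix a large $a$, and let $r$ be a multiple of $d$. On $\Exc(a,0,r)$, the density of $\proba$ with respect to $\Q$ is $\delta^{-r}$, and \eqref{eq:var} gives $|\mathbf X_t|\le|x|+(k+1)a$. The triangular relation then gives $|J(t)-r|\le C$. By \eqref{eq:benes} and Lemma~\ref{lem:exc}(iii),
\[
\sum_{|R-r|\le C}\proba(X_0\ge R)\ge c\,r^{-\alpha}\delta^{-r}
\]
for large $r$. Since the tail is monotone in $R$, every residue class has a positive limit. We have proved the main result.

\begin{theorem}\label{th:main}
Consider a stable tree network as in \S\ref{sec:model}, with independent i.i.d.\ sources whose nonconstant generating functions diverge at their radius of convergence, constant capacities upstream of the root, and bounded i.i.d.\ capacity at the root. If $X_0$ is unbounded, there is a positive periodic sequence $(\kappa_R)$ such that
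\[
\proba(X_0\ge R)\underset{R\to\infty}{\sim}\kappa_R\,R^{-\alpha}\,\delta^{-R},
\]
where $\delta$ is given by \eqref{eq:delta} and $\alpha$ by \eqref{eq:alpha}. The sequence is constant if $(1,0)\in\Lambda$. This holds in particular if $S_t$, or one of the $A_{j,t}$ with $j\in\cl_0$, takes two consecutive values with positive probability.
\end{theorem}

\section{Special cases of the tree network}
\label{sec:cases}

We keep the assumptions of Theorem~\ref{th:main} and make its exponent explicit in several situations.

\subsection{One or two queues}
\label{sec:two}

For a single queue, $\alpha=0$. With unit service, $\nu(m)=(1-\lambda_0)\proba(A_{0,0}=m)$ and $\mu=A_0'(\delta)-1$. Eq.~\eqref{eq:sum} and Lemma~\ref{lem:green} then give $\kappa_R=(1-\lambda_0)\delta/(A_0'(\delta)-1)$, which is Theorem 1 of \cite{BCPM}.

For two unit-rate queues in tandem, $\tau_1$ solves $\tau_1A_1'(\tau_1)=A_1(\tau_1)$. The exponent is $0$, $1/2$ or $3/2$ according as $A_0(\tau_1)A_1(\tau_1)$ is greater than, equal to or less than $\tau_1$. This is the known trichotomy of \cite{AW,FM}. The purely geometric equivalent in Theorem 5 of \cite{BCPM} requires the first case.

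\subsection{Trees without ties}

If no queue is critical, then $P_0$ is empty and every other $P_l$ is a single point, for which $p=1$.

\begin{theorem}
Under the assumptions of Theorem~\ref{th:main}, if no queue is critical, then $\alpha=3k/2$. Here $k$ counts the queues $i\ne0$ whose threshold $\tau_i$ is smaller than $\delta$ and than every threshold met strictly between $i$ and the root.
\end{theorem}

\subsection{Two tied queues}

\begin{lemma}\label{lem:chain}
For the chain $1\prec2$ with variances $\sigma_1^2$ and $\sigma_2^2$, we have $p=1+\frac2\pi\arctan(\sigma_1/\sigma_2)$.
\end{lemma}

\begin{proof}
Let $q\in(1,2)$ be the announced value, and let $\underline B_1(t)=\min_{[0,t]}B_1$. Then $Y_t(B)=\underline B_1(t)+B_2(t)$. The process
\[
(U_1,U_2)=\big((B_1-\underline B_1)/\sigma_1,\ (1+Y(B))/\sigma_2\big)
\]
is a standard planar Brownian motion, reflected on $U_1=0$ in the direction $(1/\sigma_1,-1/\sigma_2)$. It reaches $U_2=0$ at time $\zeta$.

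As in \cite{VW}, consider the harmonic function $\phi=\rho^q\sin(q\theta)$ in polar coordinates. It vanishes on $U_2=0$ and satisfies $cU_2^q\le\phi\le\rho^q$. On $U_1=0$, its derivative in the direction of reflection is proportional to $\cos(q\pi/2)/\sigma_1+\sin(q\pi/2)/\sigma_2=0$. By It\^o's formula, $\E[\phi(U(t));\zeta>t]$ is constant. By \eqref{eq:osc} and \eqref{eq:sep}, this expectation is of order $t^{q/2}\proba(\zeta>t)$. Hence $p=q$ by \eqref{eq:p}.
\end{proof}

The exponents of this chain and of its opposite add up to $3$. Eq.~\eqref{eq:alpha} now gives the following.

\begin{theorem}\label{th:three}
Under the assumptions of Theorem~\ref{th:main}, consider a tandem $2\to1\to0$ in which queue $2$ is critical. Let $\sigma_i^2$ be the variance of $A_{i,t}$ under $\Q$. Then
\[
\alpha=\begin{cases}
1/2&\text{if queue $1$ is free,}\\
1/2+\frac1\pi\arctan(\sigma_1/\sigma_2)&\text{if queue $1$ is critical,}\\
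2&\text{if queue $1$ is saturated.}
\end{cases}
\]
\end{theorem}

\subsection{Identical sources}

Suppose that every queue has a source with the same generating function $A$. Give each queue $i$, including the root, the capacity $b\,|V_i|$, for an integer $b$ with $A'(1)<b<\deg A$. All the thresholds then equal the solution $\tau$ of $\tau A'(\tau)=bA(\tau)$. Since $A(\tau)<\tau^b$, we have $\delta>\tau$. The children of the root are therefore saturated, and \emph{all} the other upstream queues are critical. For three such queues in tandem, $\alpha=2$ whatever the source.

\section{Numerical evaluation}
\label{sec:num}

The values below are computed from the formulas, not simulated. In both examples the root has a Bernoulli source, $A_0(u)=1-q+qu$ with $0<q<1$, so $\kappa_R$ is constant.

The unit-rate tandem simulated in \cite{BCPM} has $A_1(u)=(14+u^6)/15$, and it is stable for $q<3/5$. Here $\tau_1=(14/5)^{1/6}$, and the transition of \S\ref{sec:two} occurs at $q\approx0.32$. The value $q=2/5$ used there lies in the geometric regime. For $q=1/5$, one finds $\alpha=3/2$ and $\delta\approx1.30$.

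Next, take a tandem $2\to1\to0$ with
\[
c_2=1,\quad c_1=2,\quad S_t=2,\quad A_2(u)=\frac{4+u^2}5,\quad A_1(u)=\frac{16+u^3}{17}.
\]
It is stable for every $q$. We have $\tau_1=\tau_2=2$ and $F_1(2)/2^2=48/85$. When $u_1=u_2=2$, the variances under $\Q$ are $\sigma_1^2=2$ and $\sigma_2^2=1$. There are three regimes.
\begin{center}
\begin{tabular}{ccccc}
$q$&queue $1$&queue $2$&$\delta$&$\alpha$\\\hline
$>37/48$&free&free&$<2$&$0$\\
$=37/48$&critical&critical&$2$&$\frac12+\frac1\pi\arctan\sqrt2\approx0.804$\\
$<37/48$&saturated&critical&$1+\frac{37}{48q}$&$2$
\end{tabular}
\end{center}
The middle exponent is irrational by Niven's theorem, because $\cos(2\arctan\sqrt2)=-1/3$. As in \cite{BRS}, this restricts the nature of the generating function. The series $\sum_R\proba(X_0\ge R)u^R$ is of order $(2-u)^{\alpha-1}$ as $u\uparrow2$, so it has no Puiseux expansion at $2$ and is not algebraic. By contrast, the generating functions computed in \cite{BCPM} are algebraic whenever the batches are bounded.

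\section{Conclusion}

For trees of constant-rate servers with independent light-tailed i.i.d.\ sources, we have obtained the exact form of the backlog tail, including all the critical cases. The prefactor $\kappa_R$ is not given in closed form, and we have evaluated $p(P)$ only when the connected components of $P$ have at most two elements. Longer chains with equal variances would be the next case to compute, since they govern tandems with identical sources. The proof uses the independence of the walks $W_j$ and the fact that every packet reaches the root. Random capacities upstream and flows that leave the tree are not covered.

\end{document}
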